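# Short-Packet Limits of Asynchronous SCMA with Unknown Delays: A Random-Field Ising Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse code multiple access (SCMA) targets devices that send short packets and are hard to synchronize. We show that the lack of synchronization can cancel most of the short-packet penalty.

The setting is a Gaussian SCMA uplink with a connected bounded-degree graph, known gains, and arbitrary codebooks under an average power constraint. Users send long streams of separately encoded length-$n$ packets, at rates approaching an interior point of the sum-rate face. Their unknown integer delays are constant and at most a fixed fraction of a packet. Decoding is joint, with no limit on latency or complexity.

For every such graph and delay distribution, we bound the optimal packet error rate from both sides by the ground-state energy of a random-field Ising model. For $J\le e^{\sqrt n}$ users on a graph with a spectral gap, the fraction of sum capacity lost is, up to logarithms, $(nJ)^{-1/2}$ with synchronization. It is $(nJ)^{-1}$ when packets are staggered by a constant fraction of their length. For an infinite line of user clusters, the loss is $n^{-1+o(1)}$ with synchronization, $e^{-\Theta(\sqrt{n\log n})}$ with independent uniform delays over a range of order $n$, and $e^{-\Theta(n^{2/3})}$ with staggering. For an infinite planar array, either form of asynchrony improves the loss from $e^{-\Theta(n^{2/3})}$ to $e^{-\Theta(n)}$.

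**Index Terms:** SCMA, NOMA, asynchronous multiple access, finite blocklength, random-field Ising model.

## I. Introduction

Non-orthogonal multiple access lets many devices share a few resource elements (REs). In SCMA [2], each user occupies only a few REs, so interference is described by a sparse graph. The intended devices send short packets, and a packet of length $n$ ordinarily gives up a fraction of order $n^{-1/2}$ of capacity [3]. Their packets also arrive with different, unknown delays.

Wheeler, Tripp and Natarajan [1] estimate these delays by compressed sensing so that a synchronous decoder can be reused. In one of their simulations, the asynchronous receiver does better than the synchronous one. They suggest that the reason is the absence of interference at the start of a transmission. This raises a basic question: when both systems use the best possible codes, which is better, and by how much?

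We answer this question for packet streams. Overlapping packets protect one another, and the strength of this protection depends on the geometry of the overlaps. The SCMA graph supplies the spatial part of that geometry, and asynchrony adds time as one more dimension.

### A. Related Work

For the synchronous two-user Gaussian multiple-access channel, second-order terms of order $n^{-1/2}$ appear in the achievability bound of [4] and the converse of [5].

The closest earlier work is that of Csiszár, Farkas and Kói [6]. They derive achievable error exponents for two frame-asynchronous users on a discrete channel. By numerical evaluation, they show that a deliberate shift can beat the best synchronous exponent. They also point out a relation to trellis codes, whose exponent is linear in the gap to capacity [7], and note that no upper bounds on asynchronous reliability were available. The one-dimensional case below rests on this trellis mechanism. We add a converse, treat arbitrary sparse graphs and delay distributions, and find regimes that a trellis does not exhibit.

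Frame asynchrony is also known to help interference cancellation [8], coded slotted ALOHA [9] and shared linear codes [10]. Sub-symbol offsets provide a different gain [11], [12], which is not used here.

Spin systems have long been used to describe codes [13], including at the symbol level in two-dimensional channels [14]. Our spins instead record which *packets* are wrong. The dependence on dimension is the Imry–Ma phenomenon [15]. In two dimensions we use an estimate of Ding and Wirth [16], which they trace to Leighton and Shor [17] and to Talagrand.

### B. Contributions

Under the model of Section II, this paper provides:

- Achievability and converse bounds in terms of one random-field functional, for every admissible graph and delay distribution (Theorem 1).
- A quadratic separation between synchronous and staggered transmission on graphs with a spectral gap, and the order of the optimal error exponent near capacity for both (Theorem 2).
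- The scale of the capacity loss for infinite linear and planar arrays with equal, independent or staggered delays (Theorem 3).

Section II gives the model, Section III proves the general bounds, Section IV evaluates them, and Section V concludes.

## II. System Model

Fix $\alpha\in(0,1/4)$ and an integer $\Delta\ge2$. Positive constants $c,C$, and those implied by $\Theta$, depend only on $\alpha,\Delta$ and may change between occurrences. Throughout, $n\ge n_0(\alpha,\Delta)$ and logarithms are natural. For a vector $f$, write $f(A)=\sum_{u\in A}f_u$.

### A. Synchronous SCMA

There are $J$ users, each occupying at most $\Delta$ REs. RE $k$ is shared by a set $\Omega_k$ with $2\le|\Omega_k|\le\Delta$. The *user graph* $G$ joins users $i\sim j$ that share an RE, and is assumed connected.

Channel gains are fixed, known and absorbed into the symbols. User $j$ has received power budget $P_{kj}\in[\alpha,1/\alpha]$ on RE $k$. For $S\subseteq\Omega_k$, put
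$$P_k(S)=\sum_{j\in S}P_{kj},\qquad I_k(S)=\log(1+P_k(S)).$$
We omit $S$ when $S=\Omega_k$. The sum capacity is $\sum_kI_k$.

The target rates are $R_j=\sum_kR_{kj}$, where
$$R_k(\Omega_k)=I_k,\qquad R_k(S)\le I_k(S)-\alpha\quad(\emptyset\ne S\subsetneq\Omega_k).\tag{1}$$
Thus they attain the sum capacity and stay away from the other constraints. Condition (1) implies $\alpha\le R_{kj}\le C$. By strict concavity, the allocation $R_{kj}=I_kP_{kj}/P_k$ satisfies (1), after decreasing $\alpha$ if necessary.

Each user sends $T$ consecutive packets, for a total of $N=JT$. Given a backoff $\delta\in(0,1/2]$, packet $u=(j,t)$ carries an independent uniform message $W_u$ with $\lceil e^{n(1-\delta)R_j}\rceil$ values. Write $R_u=R_j$.

The codeword of $u$ has $n$ complex symbols on each RE of user $j$ and depends only on $W_u$. Codebooks are arbitrary and may vary with $t$. If $e_{uk}$ is the energy of packet $u$ on RE $k$, averaged over its message, we require
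$$\sum_{t=1}^Te_{(j,t)k}\le TnP_{kj}.\tag{2}$$
A *sample* $s=(k,\tau)$ is an RE at one symbol time. The receiver observes
$$Y_s=\sum_{j\in\Omega_k}x_{sj}+z_s,$$
where $x_{sj}$ is the symbol of user $j$ and the $z_s$ are independent $\mathcal{CN}(0,1)$.

### B. Asynchronous SCMA Reception

As in [1], user $j$ has an integer delay $d_j\in\{0,\dots,D\}$. We assume $D\le(1-\alpha)n$. Packet $(j,t)$ occupies times $(t-1)n+d_j+\{1,\dots,n\}$. The delay vector is drawn once from an arbitrary distribution, independently of messages and noise. Neither the encoders nor the receiver are told its value.

The receiver sees the entire stream. Let $\varepsilon^*(\delta)$ be the limit superior, as $T\to\infty$, of the smallest achievable expected fraction of wrong packets. The *loss* is
$$\Lambda=\inf_{0<\delta\le1/2}\{\delta+\varepsilon^*(\delta)\}.$$
Up to constant factors, this is the fraction of sum capacity lost to backoff and packet errors together.

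Define the *spread* of user $j$ by
$$v_j=\max_{i\sim j}|d_i-d_j|/n.$$
The system is *synchronous* if all delays are equal, and *staggered* if almost surely every $v_j\ge\alpha$.

Staggering does not require knowledge of the delays. Suppose the physical delays are at most $(1/2-2\alpha)n$. Two-color a spanning tree of $G$, and let the users of one color wait $\lfloor n/2\rfloor$ extra symbols. The resulting system is always staggered.

## III. Proposed Approach

### A. Packet Errors as a Random Field

Suppose the decoder considers changing exactly the packets in a set $A$. On samples where all packets belong to $A$, information and target rate balance, and only noise fluctuations remain. On samples where just some packets belong to $A$, condition (1) gives the true messages an advantage. An error therefore requires the fluctuations inside $A$ to overcome a cost on its boundary.

To express this, form a weighted graph on the packets. Join $(i,t)$ to $(j,t)$ with weight $1$ when $i\sim j$. Join $(j,t)$ to $(j,t+1)$ with weight $v_j$, taking $t$ modulo $T$. We call these *space edges* and *time edges*. The packets with a common $t$ form a *frame*.

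Let $\operatorname{per}(A)$ be the total weight of edges leaving $A$. With independent standard real Gaussians $g_u$, define
$$\Psi(\sigma,h)=\lim_{T\to\infty}\frac1N\,\mathbb E\max_A\big[\sigma g(A)-h|A|-\operatorname{per}(A)\big].\tag{3}$$
The expectation includes the delays. This is the ground-state energy gain per vertex of a random-field Ising model.

The limit exists by near-additivity, since deleting the edges between two frames changes the maximum by at most $J$. The function $\Psi$ is nondecreasing in $\sigma\ge0$ and nonincreasing in $h\ge0$. For an isolated vertex, the corresponding function $\Psi_0(\sigma,h)=\mathbb E(\sigma g-h)_+$ satisfies
$$c\sigma e^{-h^2/\sigma^2}\le\Psi_0(\sigma,h)\le\tfrac12\sigma e^{-h^2/(2\sigma^2)}.\tag{4}$$

### B. Theoretical Results

The proof uses three lemmas. The first converts overlaps into perimeter. The second bounds the fluctuations of a random code by a Gaussian field. The third finds a Gaussian field within the noise energy, which no code can avoid.

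Call $A$ *interior* if it avoids frames $1$ and $T$. For $s=(k,\tau)$, let $S_s=S_s(A)\subseteq\Omega_k$ be the users whose packet at $s$ belongs to $A$. The sample is *touched* if $S_s\ne\emptyset$, and *mixed* if also $S_s\ne\Omega_k$. Let $m(A)$ count the mixed samples. If $A$ is interior, every user in $\Omega_k$ is transmitting at every touched sample.

**Lemma 1.** *For interior $A$, we have $cn\operatorname{per}(A)\le m(A)\le Cn\operatorname{per}(A)$.*

*Proof.* The endpoints of a cut space edge overlap in at least $\alpha n$ samples, all of which are mixed. For a cut time edge at user $j$, choose a neighbor $i$ attaining $v_j$. One packet of $i$ overlaps the two endpoints for $nv_j$ and $n(1-v_j)$ symbol times. It lies on the opposite side of the cut from one of them, giving at least $\alpha nv_j$ mixed samples. Each sample is counted at most $C$ times, which proves the lower bound.

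Conversely, a mixed sample contains packets $(i,t)$ and $(j,t')$ on opposite sides, with $t'\in\{t,t+1\}$. If the space edge from $(i,t)$ to $(j,t)$ is cut, charge the sample to it. Otherwise $t'=t+1$, and we charge the cut time edge from $(j,t)$ to $(j,t+1)$. These edges receive at most $Cn$ and $Cnv_j$ charges, respectively. ∎

Write $X\preceq X'$ if $\mathbb EF(X)\le\mathbb EF(X')$ for every convex $F$. For centered real variables, it suffices that $\mathbb E(\pm X-x)_+\le\mathbb E(\pm X'-x)_+$ for all $x\ge0$ and both signs.

We also use the Sudakov–Fernique inequality with offsets [18]. If centered Gaussian vectors satisfy $\mathbb E(X_A-X_B)^2\le\mathbb E(X'_A-X'_B)^2$ for all $A,B$, then
$$\mathbb E\max_A[f(A)+X_A]\le\mathbb E\max_A[f(A)+X'_A]$$
for every deterministic set function $f$.

**Lemma 2.** *Let $(U_q)$ be a family of nonempty sets of at most $\Delta$ packets, with each packet in at most $C$ of them. Let $(\xi_q(S))_{S\subseteq U_q}$ be centered random vectors, independent over $q$, with*
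$$\Pr(|\xi_q(S)|>x)\le2e^{-c\min(x^2/n,\,x)}.$$
*Then, for every set function $f$,*
$$\mathbb E\max_A\Big[f(A)+\sum_q\xi_q(A\cap U_q)\Big]\le\mathbb E\max_A\big[f(A)+C\sqrt n\,g(A)\big]+Ne^{-cn}.$$

*Proof.* Replace each $\xi=\xi_q(S)$ by the centered version $\xi'$ of $\xi\mathbf 1\{|\xi|\le n\}$. The total expected change is at most $Ne^{-cn}$. For $x\ge0$,
$$\mathbb E(\pm\xi'-x)_+\le C\sqrt n\,e^{-cx^2/n},$$
so (4) gives $\xi'\preceq C\sqrt n\,g$.

Fix $q$, put $n_q=2^{|U_q|}$, and let $\mathbf e_S$ be the coordinate vectors. Let $\mathbf g_q=(g_{q,S})_S$ be standard Gaussian. For convex $F$, the scalar comparison and two uses of Jensen's inequality give
$$\mathbb EF(\xi'_q)\le\frac1{n_q}\sum_S\mathbb EF\big(n_q\xi'_q(S)\mathbf e_S\big)\le\frac1{n_q}\sum_S\mathbb EF\big(C\sqrt n\,g_{q,S}\mathbf e_S\big)\le\mathbb EF(C\sqrt n\,\mathbf g_q).$$
By independence, we can make this replacement for one $q$ at a time. Finally, $X_A=\sum_qg_{q,A\cap U_q}$ satisfies $\mathbb E(X_A-X_B)^2\le C|A\triangle B|$. Apply Sudakov–Fernique. ∎

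**Lemma 3.** *Let $\zeta_u$ be independent, each a sum of at least $n/(2\Delta)$ independent terms $\beta(|z|^2-1)$, with $z\sim\mathcal{CN}(0,1)$ and coefficients $\beta\ge\alpha/2$. For each $\kappa\ge1$ there is $c_\kappa>0$ such that, for every set function $f$,*
$$\mathbb E\max_A[f(A)+\zeta(A)]\ge\mathbb E\max_A\big[f(A)+c_\kappa\sqrt n\,g(A)\big]-Nne^{-\kappa n}.$$

*Proof.* The conditional mean of $|z|^2-1$, given whether it exceeds its median, is $\pm\log2$. Dropping centered terms or shrinking their coefficients decreases a sum in convex order. Hence, with $n'=\lceil n/(2\Delta)\rceil$,
$$\zeta_u\succeq c\sum_{i=1}^{n'}\operatorname{sign}(g_i).$$
Condition on the standard Gaussian $g=\sum_ig_i/\sqrt{n'}$. The right side has conditional mean
$$cn'\operatorname{erf}\big(g/\sqrt{2(n'-1)}\big).$$
This is odd in $g$. For $g^2\le2\kappa n$, its modulus is at least $c_\kappa\sqrt n|g|$ for some $c_\kappa\in(0,1]$. Comparing conditionally on $|g|$ gives
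$$\zeta_u\succeq c_\kappa\sqrt n\,g\,\mathbf 1\{g^2\le2\kappa n\}.$$
Replace the $\zeta_u$ one at a time. Removing the indicators then costs at most $\sqrt n\,e^{-\kappa n}$ per packet. ∎

We can now state the main result.

**Theorem 1.** *For every system of Section II and every $0<\delta\le1/2$,*
$$\varepsilon^*(\delta)\le\frac C\delta\Big[\Psi\Big(\frac C{\sqrt n},c\delta\Big)+e^{-cn}\Big].\tag{5}$$
*With $p_0=\Pr(\max_jv_j<\alpha)$,*
$$\varepsilon^*(\delta)\ge\max\Big\{e^{-Cn},\ c\,\Psi\Big(\frac c{\sqrt n},\delta\Big)-p_0\frac{e^{-\delta nJ/2}}{nJ}\Big\}.\tag{6}$$
*The converse (6) holds even if the delays are revealed to all encoders and the receiver.*

*Proof of (5).* First give the delays to the receiver only. Draw all codeword symbols independently from $\mathcal{CN}(0,\theta P_{kj})$, where $\theta=e^{-\alpha\delta/(4\Delta)}$. In frames $1$ and $T$, send known Gaussian words and count those packets as lost. Decode the others by joint maximum likelihood, and let $E$ be the set decoded wrongly.

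Put $\lambda=\alpha\delta n/2$. The decoder's output is at least as likely as the true message vector, so
$$e^{\lambda|E|}\le\sum_{W'}e^{\lambda|\{u:W'_u\ne W_u\}|}\frac{p(Y|W')}{p(Y|W)}.\tag{7}$$
At most $e^{n(1-\delta)R(A)}$ candidates differ from $W$ exactly on $A$. For each of them, the likelihood ratio averaged over the untransmitted codewords equals
$$\prod_s\frac{e^{\xi_s(S_s)}}{1+\theta P_k(S_s)},\qquad \xi_s(S)=|z_s|^2-\frac{|z_s+x_s(S)|^2}{1+\theta P_k(S)}.$$

We have $nR(A)=\sum_sR_k(S_s)$ and $R(A)\ge\alpha|A|$. Replacing $\theta$ by $1$ in the denominators of the product changes its logarithm by at most $\alpha\delta/(4\Delta)$ on each of at most $\Delta n|A|$ touched samples. Take logarithms in (7), and apply Jensen's inequality and (1):
$$\lambda\mathbb E|E|\le\mathbb E\log\sum_{A\text{ interior}}\exp\Big[\sum_s\xi_s(S_s)-\frac{\alpha\delta n}4|A|-\alpha m(A)\Big].\tag{8}$$

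We turn the sum into a maximum by the perturbation bound of Hazan and Jaakkola [19]. A standard logistic variable $\gamma$ satisfies $\log(e^a+e^b)=\mathbb E\max(a,b+\gamma)$. Induction over the packets gives
$$\log\sum_Ae^{f(A)}\le\mathbb E\max_A[f(A)+\gamma(A)]$$
for independent logistic $\gamma_u$.

Divide each RE into maximal time segments on which the packets present do not change. A segment has length at most $n$, and a packet meets at most $\Delta^2$ segments. Each $\xi_s(S)$ is a difference of two unit exponential variables, and different samples are independent. By Bernstein's inequality, the segment sums satisfy the hypothesis of Lemma 2. So do the logistic terms, with $U_q=\{u\}$. Lemmas 1 and 2 now bound (8) by
$$\mathbb E\max_A\big[C\sqrt n\,g(A)-c\delta n|A|-cn\operatorname{per}(A)\big]+Ne^{-cn}.$$
Dividing by $\lambda N$ gives the right side of (5) as $T\to\infty$.

To remove the receiver's knowledge of the delays, reserve the first $\lfloor\sqrt T\rfloor$ frames for pilots and use the above code on the rest. In the pilot frames, the users take turns sending one pulse at the start of a packet. These pulses do not collide, so averaging identifies every delay with probability tending to one. The pilot packets are a vanishing fraction of the stream.

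The ensemble does not depend on the delays. Since $\theta<1$, it satisfies (2) with probability tending to one. Hence some admissible deterministic codes attain (5). ∎

*Proof of (6).* Fix the delays and any code with packet error rate $\varepsilon$. Subtracting each packet's mean codeword shifts $Y$ by a known sequence and does not increase any energy. We may therefore assume that all symbols have mean zero. In this proof, $O(1)$ denotes a bound independent of $T$ and the code.

*Step 1: A crude bound.* At least half the packets have mean energy at most $Cn$. For each of these, at least half the codewords have energy at most $2Cn$. Pair up those codewords, leaving at most one over, and reveal the transmitted pair and all other messages. Two equally likely words at squared distance at most $8Cn$ are confused with probability at least $e^{-C'n}$. Thus $\varepsilon\ge e^{-C_0n}$.

Fano's inequality for each packet and concavity of the binary entropy now give
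$$H(W|Y)\le N\big[\varepsilon\log(e/\varepsilon)+Cn\varepsilon\big]\le C_1nN\varepsilon.\tag{9}$$
Set $\kappa=C_0+1$.

*Step 2: A bound for a randomly chosen set.* For interior $A$, define an auxiliary product density $\tilde p_A(Y|W_{A^c})$. On untouched samples it is the true conditional density. On a touched sample it is $\mathcal{CN}(x_s(\Omega_k\setminus S_s),1+P_k)$. Then
$$\imath(A):=\log\frac{p(Y|W)}{\tilde p_A(Y|W_{A^c})}=\sum_{s\text{ touched}}\Big[I_k+\frac{|z_s+x_s(S_s)|^2}{1+P_k}-|z_s|^2\Big].$$
Put $\rho_A=\tilde p_A(Y|W_{A^c})/p(Y|W_{A^c})$. By Bayes' rule, simultaneously for all interior $A$,
$$-\log p(W|Y)\ge-\log p(W_A|Y,W_{A^c})\ge n(1-\delta)R(A)-\imath(A)-\log\rho_A.$$

For each fixed set $B$, we have $\mathbb E\rho_B=1$. If $\pi$ is a positive probability mass function on sets, then any *random* interior $A$ satisfies
$$\mathbb E[\pi(A)\rho_A]\le\sum_B\pi(B)\,\mathbb E\rho_B\le1.$$
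Jensen's inequality therefore gives
$$H(W|Y)\ge\mathbb E\big[n(1-\delta)R(A)-\imath(A)+\log\pi(A)\big].\tag{10}$$

Choose
$$\pi(A)=Z^{-1}\exp\big[-(\kappa/\alpha)n\operatorname{per}(A)-\delta n|A|\big].$$
A set is determined up to complementation by its cut edges in a spanning tree. If some $v_j\ge\alpha$, the packet graph has a spanning tree with all weights at least $\alpha$, and so $Z\le2(1+e^{-\kappa n})^N$.

Otherwise, use a spanning tree in each frame. One of two complementary subsets of a frame has at least $J/2$ elements, so
$$Z\le(1+e^{-\kappa n})^N(1+e^{-\delta nJ/2})^T.$$
With $\chi=\mathbf 1\{\max_jv_j<\alpha\}$, both cases give
$$\log Z\le1+Ne^{-\kappa n}+\chi Te^{-\delta nJ/2}.\tag{11}$$

*Step 3: Choosing the set from the noise.* On each RE $k$, divide the residues of time modulo $n$ as evenly as possible among the users of $\Omega_k$. A packet *owns* those of its samples whose residue is assigned to its user. Put $\beta_k=P_k/(1+P_k)$ and
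$$\zeta_u=\sum_{s\text{ owned by }u}\beta_k(|z_s|^2-1).$$
These variables satisfy the hypothesis of Lemma 3, and their laws do not depend on the frame.

For a large constant $C_2$, let $A^*$ be the almost surely unique maximizer of
$$F(B)=\zeta(B)-C_2\delta n|B|-C_2n\operatorname{per}(B).$$
Let $A$ be its interior part, so that $\mathbb EF(A)\ge\mathbb EF(A^*)-O(1)$. By cyclic symmetry, $r_j=\Pr((j,t)\in A^*)$ does not depend on $t$.

The set $A$ depends only on the noise. Since the codewords are independent and centered, all cross terms in $\mathbb E\imath(A)$ vanish. By (2), the signal terms satisfy
$$\begin{aligned}
\mathbb E\sum_{s\text{ touched}}\frac{|x_s(S_s)|^2}{1+P_k}
&\le\sum_jr_jTn\sum_{k:\,j\in\Omega_k}\frac{P_{kj}}{1+P_k}\\
&=\mathbb E\sum_{s\text{ touched}}\frac{P_k(S_s)}{1+P_k}+O(1)\le\mathbb E\sum_{s\text{ touched}}\beta_k+O(1).
\end{aligned}$$
Every touched sample not owned by a packet of $A$ is mixed, and $\beta_k(|z_s|^2-1)\ge-1$. Also $I_k=R_k(S_s)$ on touched samples that are not mixed. Consequently,
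$$\begin{aligned}
\mathbb E\imath(A)&\le\mathbb E\sum_{s\text{ touched}}\big[I_k-\beta_k(|z_s|^2-1)\big]+O(1)\\
&\le\mathbb E\big[nR(A)-\zeta(A)+Cm(A)\big]+O(1),
\end{aligned}$$
where $C$ does not depend on $C_2$. For $C_2$ large enough, (10) and Lemma 1 give
$$H(W|Y)\ge\mathbb E\max_BF(B)-\log Z-O(1).$$

Apply Lemma 3, (9) and (11), and divide by $nN$. Writing $\Psi_d$ for (3) at the fixed delays, we obtain, as $T\to\infty$,
$$C_1\varepsilon\ge C_2\Psi_d(c/\sqrt n,\delta)-2e^{-\kappa n}-\chi\frac{e^{-\delta nJ/2}}{nJ}-o(1).$$
Step 1 gives $2e^{-\kappa n}\le\varepsilon$, so that term can be moved to the left. Averaging over the delays proves (6). ∎

Theorem 1 removes the codes from the problem, leaving only the graph and the delays. Since $\Psi(\sigma,0)-h\le\Psi(\sigma,h)\le\Psi(\sigma,0)\le\sigma$, optimizing over $\delta$ gives
$$\max\Big\{e^{-Cn},\ c\Psi\Big(\frac c{\sqrt n},0\Big)-\frac{p_0}{nJ}\Big\}\le\Lambda\le C\Big[\Psi\Big(\frac C{\sqrt n},0\Big)+e^{-cn}\Big]^{1/2}.\tag{12}$$

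## IV. Results for Specific Systems

### A. Estimates for the Random Field

For a function $a$ on a weighted graph, let $\operatorname{TV}(a)$ be the weighted sum of $|a_u-a_{u'}|$ over the edges. Integrating over level sets shows that the maximum in (3) equals
$$\max_{0\le a\le1}\big[\langle\sigma g-h,a\rangle-\operatorname{TV}(a)\big].$$
Decreasing edge weights can only increase this maximum, and by at most the total decrease.

Let $\Psi_r$ be the per-vertex limit for large boxes in $\mathbb Z^r$ with unit weights. Boundary conditions do not affect it. Write $\partial A$ for the edge boundary of $A$ in $\mathbb Z^2$.

**Lemma 4** (Theorem 1.6 of [16]). *For $\ell\ge3$, let $\mathcal S_\ell$ be the maximum of $g(A)/|\partial A|$ over connected sets $A\subseteq[-\ell,\ell]^2\cap\mathbb Z^2$ containing the origin. Then*
$$c(\log\ell)^{3/4}\le\mathbb E\mathcal S_\ell\le C(\log\ell)^{3/4}.$$

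We will repeatedly replace a block of vertices by a single vertex. For a unit-weight graph $Q$ and a probability vector $\nu$ on its vertices, set
$$X_Q=\max_{0\le a\le1}\big[\sigma\langle g-g(Q)\nu,a\rangle-\operatorname{TV}_Q(a)\big].$$
With $\bar a=\langle\nu,a\rangle$, this gives
$$\sigma\langle g,a\rangle-\operatorname{TV}_Q(a)\le\sigma g(Q)\bar a+X_Q.\tag{13}$$
For uniform $\nu$, the expected maximum per vertex on $Q$ is therefore at most
$$\Psi_0\big(\sigma/\sqrt{|Q|},h\big)+\mathbb EX_Q/|Q|.\tag{14}$$

**Lemma 5.** *If $Q$ is a path of $\ell$ vertices and $\sigma^2\ell\le1$, then $\mathbb EX_Q\le\ell e^{-1/(2\sigma^2\ell)}$ for every $\nu$. For $\sigma\le c$, we have $\mathbb EX_Q\le|Q|e^{-c/\sigma^2}$ in each of these cases:*

*(a) $Q$ has degrees at most $\Delta^2$, its second smallest Laplacian eigenvalue is at least $\alpha$, and $\nu\le1/(\alpha|Q|)$.*

*(b) $Q$ is the torus $\mathbb Z_\ell^3$ and $\nu$ is uniform.*

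*(c) $Q$ is an $\ell\times\ell$ grid, $3\le\ell\le e^{c\sigma^{-4/3}}$, and $\nu\le2/\ell^2$.*

*Proof.* Suppose a centered Gaussian flow $\varphi$ has divergence $g-g(Q)\nu$ and edge variances at most $V$. Summation by parts gives
$$X_Q\le\sum_e(\sigma|\varphi_e|-1)_+.$$
By (4), each term has mean at most $\sigma\sqrt Ve^{-1/(2\sigma^2V)}$.

On a path, take $\varphi_{i,i+1}=g([1,i])-g(Q)\nu([1,i])$. Its coefficients lie in $[-1,1]$, so $V=\ell$ works.

In (a) and (b), take $\varphi=\nabla\mathcal L^+(g-g(Q)\nu)$, where $\mathcal L^+$ is the pseudoinverse of the Laplacian. In (a), the variances are at most $2\alpha^{-2}(1+\alpha^{-1/2})^2$. In (b), Fourier expansion over the torus frequencies bounds them by
$$\ell^{-3}\sum_{\omega\ne0}\Big(\sum_{i=1}^3|1-e^{\mathrm i\omega_i}|^2\Big)^{-1}\le C.$$

For (c), let $\mathcal R=\max_{\emptyset\ne A\subseteq Q}|g(A)|/|\partial A|$. The maximum is attained on a connected set, and $|\partial A|\ge4\sqrt{|A|}$. Lemma 4, Gaussian concentration, and a union bound over base vertices and signs give
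$$\Pr\big(\mathcal R>C(\log\ell)^{3/4}+x\big)\le2\ell^2e^{-8x^2}.\tag{15}$$

If $|A|\le\ell^2/2$, the grid isoperimetric inequality gives $|A|\le C\ell\operatorname{per}_Q(A)$. It follows that $|\partial A|\le C\operatorname{per}_Q(A)$. Indeed, every partly occupied row or column contains a cut edge of $Q$, and at most $2|A|/\ell$ rows and columns are full. Since $|g(Q)|\le4\ell\mathcal R$, we obtain
$$|g(A)-g(Q)\nu(A)|\le C\mathcal R\operatorname{per}_Q(A).$$
Both sides are unchanged by complementation in $Q$, so this holds for all $A$. Thus $X_Q=0$ unless $C\sigma\mathcal R>1$, which by (15) has probability at most $e^{-c/\sigma^2}$. Finish with $X_Q\le2\sigma\sum_u|g_u|$ and the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *For $\sigma\le c$ and $0\le h\le1$,*
$$c\sigma^2e^{-Ch/\sigma^2}\le\Psi_1(\sigma,h)\le\frac{\sigma^2}{2h}e^{-4h/\sigma^2},$$
$$e^{-C\sigma^{-4/3}}\le\Psi_2(\sigma,0)\le e^{-c\sigma^{-4/3}},\qquad\Psi_3(\sigma,0)\le e^{-c/\sigma^2}.$$
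*Moreover, $\Psi_2(\sigma,h)\le e^{-c/\sigma^2}$ when $h\ge e^{-c\sigma^{-4/3}}$.*

*Proof.* In one dimension, each interval of $A$ costs perimeter $2$. Charge its gain to its left endpoint. A random walk with steps $\sigma g-h$ ever exceeds $x$ with probability at most $e^{-2hx/\sigma^2}$. Integrating over $x\ge2$ gives the upper bound.

For the lower bound, use blocks of length $\ell=\lceil1/\max(h,\sigma^2)\rceil$, and select each block whose gain exceeds its perimeter. Perimeter is subadditive, so
$$\Psi_1(\sigma,h)\ge\ell^{-1}\Psi_0(\sigma\sqrt\ell,h\ell+2).$$
Now use $h\ell\le2$ and (4).

In two dimensions, tile by squares of side $\ell=\lfloor e^{c\sigma^{-4/3}}\rfloor$ and delete the edges between them. By (14) and Lemma 5(c),
$$\Psi_2(\sigma,h)\le\Psi_0(\sigma/\ell,h)+e^{-c/\sigma^2},$$
which gives both upper bounds.

For the lower bound, take $\ell=\lceil e^{C\sigma^{-4/3}}\rceil$, so that $\sigma\mathbb E\mathcal S_\ell\ge2$. Each box of side $2\ell+1$ contains a set with gain at least $(\sigma\mathcal S_\ell-1)_+$. Taking the union over disjoint boxes gives $\Psi_2(\sigma,0)\ge(2\ell+1)^{-2}$.

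In three dimensions, apply (14) and Lemma 5(b), and let $\ell\to\infty$. ∎

### B. Well-Connected SCMA Systems

The next result covers expanders and, for suitable $\alpha$, every fixed connected user graph.

**Theorem 2.** *Suppose the second smallest Laplacian eigenvalue of $G$ is at least $\alpha$, and $J\le e^{\sqrt n}$. Put $\eta=\log(nJ)/(nJ)$.*

*(i) In a synchronous system,*
$$\frac c{\sqrt{nJ}}\le\Lambda\le C\sqrt\eta,\qquad\log\frac1{\varepsilon^*(\delta)}=\Theta\big(\min\{nJ\delta^2,n\}\big)\quad\text{for }C\sqrt\eta\le\delta\le c.$$

*(ii) If $\sum_jv_j\ge\alpha J$ almost surely, in particular in a staggered system,*
$$\frac c{nJ}\le\Lambda\le C\eta,\qquad\log\frac1{\varepsilon^*(\delta)}=\Theta\big(\min\{nJ\delta,n\}\big)\quad\text{for }C\eta\le\delta\le c.$$

*Proof.* In (i), the frames decouple. Restricting $A$ to whole frames gives a lower bound, and (14) with Lemma 5(a) gives an upper bound:
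$$\Psi_0(\sigma/\sqrt J,h)\le\Psi(\sigma,h)\le\Psi_0(\sigma/\sqrt J,h)+e^{-c/\sigma^2}.$$

In (ii), apply (13) in each frame with $\nu_j=v_j/\sum_iv_i\le1/(\alpha J)$. Then $\sum_ja_{(j,t)}\ge\alpha J\bar a_t$, and the time edges between consecutive frames cost at least $\alpha J|\bar a_t-\bar a_{t+1}|$. Whole frames again give a lower bound, so
$$\Psi_1(\sigma/\sqrt J,h)\le\Psi(\sigma,h)\le\alpha\Psi_1\big(\sigma/(\alpha\sqrt J),h\big)+e^{-c/\sigma^2}.$$

Insert these estimates, (4) and Lemma 6 into Theorem 1. In the stated ranges, the exponentials absorb all factors polynomial in $nJ$. The subtracted term in (6) vanishes in (ii). In (i), it is at most half the main term $c(nJ)^{-1/2}e^{-CnJ\delta^2}$ when $\delta\le c$. This proves the error exponents.

The upper bounds on $\Lambda$ follow by taking $\delta=C\sqrt\eta$ and $\delta=C\eta$, respectively. The lower bounds follow from (12). ∎

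Thus staggering squares the loss, up to logarithmic factors. For a fixed system and a target packet error rate $n^{-2}$, every synchronous code must give up order $\sqrt{n\log n}$ nats per packet, by (6). A staggered code needs to give up only order $\log n$, even though the delays are unknown.

### C. Linear and Planar Arrays

An *$r$-dimensional array* has one cluster of $b$ users at each site of $\{1,\dots,L\}^r$, where $2\le b\le\Delta$. Each cluster is connected in $G$, and two clusters are joined by an edge of $G$ exactly when their sites are adjacent. Examples are SCMA blocks that share REs with neighboring frequency blocks, and jointly decoded cellular layouts in the style of Wyner [20].

By *independent delays* we mean independent uniform delays on $\{0,\dots,D\}$, with $\alpha n\le D\le(1-\alpha)n$.

**Theorem 3.** *For $L$ sufficiently large in terms of $n,\alpha,\Delta$, the loss $\Lambda$ is as follows.*

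| | Synchronous | Independent delays | Staggered |
|---|---|---|---|
| Line | between $c/n$ and $C(\log n)/n$ | $e^{-\Theta(\sqrt{n\log n})}$ | $e^{-\Theta(n^{2/3})}$ |
| Plane | $e^{-\Theta(n^{2/3})}$ | $e^{-\Theta(n)}$ | $e^{-\Theta(n)}$ |

*In both entries with exponent $n^{2/3}$, we also have $\varepsilon^*(\delta)\le e^{-cn}$ for $e^{-cn^{2/3}}\le\delta\le1/2$.*

*Proof.* Let $\Psi'$ be (3) for the graph with one vertex per site and frame, unit lattice edges in space, and time weights $v_x=\max_{j\text{ at }x}v_j$. We claim that
$$\Psi'(c\sigma,h)\le\Psi(\sigma,h)\le\Psi'(C\sigma,h).\tag{16}$$
The lower bound follows by restricting $A$ to whole clusters in each frame.

For the upper bound, number the users in each cluster and split $A$ into corresponding sets $A_1,\dots,A_b$. The endpoints of any edge of the new graph are joined, within the clusters involved, by a path of bounded length whose edges have at least that edge's weight. Hence $\sum_i\operatorname{per}'(A_i)\le C\operatorname{per}(A)$. Maximizing over each $A_i$ separately proves (16).

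We now let $L\to\infty$, so boundary effects and the term $p_0/(nJ)$ vanish.

*Synchronous and staggered delays.* In the first case $\Psi'=\Psi_r$. In the second, $\alpha\le v_x\le1$, and so
$$\Psi_{r+1}(\sigma,h)\le\Psi'(\sigma,h)\le\Psi_{r+1}(\sigma/\alpha,h).$$
Lemma 6, (5) and (12) give these four entries and the last assertion.

*Independent delays: lower bounds.* By (12) and (16), it remains to estimate $\Psi'(\sigma,0)$ for $\sigma=\Theta(n^{-1/2})$. For the plane, (12) already gives $\Lambda\ge e^{-Cn}$.

For the line, use blocks of $\ell=\lceil\sqrt{n/\log n}\rceil$ sites. With probability at least $n^{-b\ell}$, every user in a block has delay zero. Its $\ell-2$ inner sites then have time weight zero, so selecting them in one frame costs perimeter $2$. Therefore
$$\Psi'(\sigma,0)\ge\ell^{-1}n^{-b\ell}\,\Psi_0(\sigma\sqrt{\ell-2},2)\ge e^{-C\sqrt{n\log n}}.$$

*Independent delays: upper bounds.* Fix an edge of $G$ inside each cluster. For a threshold $\theta\in[1/n,1]$, call the site *good* if the two delays on that edge differ by at least $\theta n$. Sites fail to be good independently, each with probability at most $C\theta$.

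Tile space by blocks of side $\ell$, and call a block *bad* if fewer than half its sites are good. This has probability at most
$$p_{\rm bad}=2^{\ell^r}(C\theta)^{\ell^r/2}.$$
In bad blocks, raise all time weights to $1$ and declare all sites good. This lowers $\Psi'$ by at most $p_{\rm bad}$.

In each block and frame, apply (13) using half of each space weight, with $\nu$ uniform on the good sites. The error is $X_Q/2$, evaluated at $2\sigma$. The resulting block variables have independent fields of standard deviation $\sigma\ell^{r/2}$ and time weights at least $\theta\ell^r/2$.

For the plane, take $\ell=\lceil\sqrt n\rceil$ and a small constant $\theta$. Then $p_{\rm bad}$ and the error per vertex from Lemma 5(c) are at most $e^{-cn}$. For adjacent blocks, the $L^1$ Poincaré inequality on the rectangle $Q\cup Q'$ and the bound $\nu\le2/\ell^2$ give
$$\ell|\bar a_Q-\bar a_{Q'}|\le C\operatorname{TV}_{Q\cup Q'}(a).$$
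The unused space weights thus supply weight $c\ell$ between adjacent block variables. All weights are now at least $c\ell$, and the field has standard deviation $\sigma\ell$. Hence
$$\Psi'(\sigma,0)\le2e^{-cn}+\Psi_3(C\sigma,0)\le e^{-c'n}.$$

For the line, take $\ell=\lceil\sqrt{n/\log n}\rceil$ and $\theta=n^{-1/10}$. Then $p_{\rm bad}$ and the error per vertex from the path case of Lemma 5 are at most $e^{-c\sqrt{n\log n}}$. We have $|\bar a_Q-\bar a_{Q'}|\le\operatorname{TV}_{Q\cup Q'}(a)$, and each edge lies in at most two such unions. The block variables therefore have space weight $1/4$ and time weight at least $M=\lfloor\theta\ell/2\rfloor$.

Apply the path case once more, now along runs of $M$ frames, with uniform $\nu$ and half the time weight. Since $\sigma^2\ell/M=\Theta(n^{-9/10})$, the error per vertex is at most $e^{-cn^{9/10}}$. What remains is a square lattice with both weights $M/4$ and field standard deviation $\sigma\sqrt{\ell M}$. By Lemma 6, it contributes at most
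$$\Psi_2\big(4\sigma\sqrt{\ell/M},0\big)\le e^{-cn^{3/5}}.$$
The total is at most $e^{-c\sqrt{n\log n}}$. ∎

A staggered line thus behaves like a synchronous plane. Independent delays recover part of this gain, but are limited by rare stretches of users that happen to be synchronized.

## V. Conclusion

The short-packet loss of a jointly decoded Gaussian SCMA uplink is governed by a random-field Ising model on the graph of packet overlaps. Staggering adds a dimension to this graph. It squares the loss of a well-connected system up to logarithms, and turns the polynomial loss of an infinite line into a stretched exponential. The converse shows that no synchronous code with the same packet length and target rates can match these gains.

These results concern optimal codes. They do not analyze the finite constellations, fading or decoder simulated in [1], and the leading constants are not identified. The codes may vary between packets, satisfy an average power constraint, and are decoded over long streams. The array results are large-system limits. Natural next problems are to impose a decoding deadline or a per-codeword energy limit, and to obtain the same gains with an efficient decoder.
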